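# When Do Diffusion Counterfactuals Depend on the Coordinates of a Node?

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion-based causal model (DCM) answers a counterfactual query by encoding a node under its factual parents and decoding it under the intervened ones. We ask whether the answer depends on the linear coordinates in which a vector-valued node is recorded. We prove a dichotomy for the ideal model, which has exact scores and no discretization error. If the factual and interventional laws differ by a shift and a positive scalar factor, DCM returns that map in all coordinates. Otherwise, in almost every system of coordinates, it is wrong for almost every individual, whatever the structural equation. We assume only that the two laws have densities and finite means. The proof shows that the diffusion encoder converges to the Rosenblatt transform when the scales of the coordinates separate. We also treat changes of measurement units alone, and give dimension-free lower bounds on the worst-case error.

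## 1 Introduction

A counterfactual is a statement about an individual, and its truth does not depend on how the measurements were written down. If a treatment would have lowered a patient's blood pressure, this holds whether the patient's height is recorded in meters or in centimeters. Structural causal models (SCMs) respect this principle. A method that estimates counterfactuals from observational data need not.

Chao, Blöbaum, Patel and Kasiviswanathan (2023) model each node of a causal graph by a conditional diffusion model, and use its deterministic latent code in place of the exogenous noise. For scalar nodes with monotone structural equations, they show that an invertible code independent of the parents gives correct counterfactuals. For vector-valued nodes, which appear in their main experiments, their guarantee needs a restrictive condition on the Jacobian of the encoder.

A vector-valued node brings a choice that a scalar node does not. Diffusion models add isotropic noise, and isotropy refers to a system of coordinates. We therefore ask: *for which mechanisms is DCM correct for a reason other than a fortunate choice of coordinates?*

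**Our Contributions.** Throughout, we give DCM infinite data, perfect training and exact integration.

**(1)** [Section 3] As the scales of the coordinates separate, the diffusion encoder converges to the Rosenblatt transform, for every density with a finite mean (Theorem 1).

**(2)** [Section 4] Our main result answers the question (Theorem 2). DCM is exact on a set of coordinate systems of positive measure if and only if the intervention acts by a shift and a positive scalar factor. If the two laws are not related in this way, then in almost all coordinates the fraction of individuals with a correct counterfactual is zero.

**(3)** [Sections 4.1 and 4.2] For almost every choice of measurement units, DCM is correct only where matching quantiles coordinate by coordinate is also correct. We classify the affine mechanisms that it recovers in all units (Theorem 3). For a standard Gaussian factual law, its worst-case squared error is at least one eighth of that of the best location-scale predictor, in every dimension (Theorem 4).

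**Related Work.** Nasr-Esfahany and Kiciman (2023) show that counterfactuals with multidimensional noise are not identifiable, so every estimator fails on *some* SCM compatible with the data. This leaves open the set of SCMs on which a given estimator succeeds. Our negative result concerns *every* compatible SCM. Sufficient conditions for correct diffusion counterfactuals are proposed by Chao et al. (2023) and Wu et al. (2025). We know of no earlier characterization.

Another line of work selects counterfactuals by optimal transport (De Sousa Ribeiro et al., 2025). De Lara and Ganassali (2025) determine when optimal and triangular transport maps coincide. Carlier et al. (2010) prove that optimal maps converge to the triangular Knothe–Rosenblatt map when the weights in the cost degenerate. Theorem 1 is the diffusion analogue of their result, and we owe the idea of separating scales to them. Their variational proof does not apply here. The diffusion decoder is the heat flow map of Kim and Milman (2012), which is not optimal in general (Tanana, 2021; Lavenant and Santambrogio, 2022).

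Hertrich et al. (2025) prove that such flows are equivariant under shifts and scalar factors. The easy half of our dichotomy is essentially their observation, and the converse is our contribution. Its last step uses the link between ray integrals and the Hilbert transform, which comes from tomography (Hamaker et al., 1980).

## 2 Preliminaries

**Notation.** Let $\mathcal P$ be the set of laws on $\mathbb R^m$ with a density and a finite mean. We write $h\mu$ for the image of $\mu$ under a map $h$, and $\Phi$ for the standard normal distribution function. The vector $G\sim\mathcal N(0,I)$ is independent of everything else. For $\mu\in\mathcal P$, let $\Omega_\mu$ be the set of Lebesgue points of its density at which the Lebesgue value is positive. This is a Borel set with $\mu(\Omega_\mu)=1$. For matrices, "almost every" refers to Lebesgue measure on the free entries.

**Structural Causal Models.** We study one node $X:=f(X_{\rm pa},U)\in\mathbb R^m$, with $U$ independent of the parents $X_{\rm pa}$. Fix a factual parent value $x_{\rm pa}$ and an intervention $\mathrm{do}(X_{\rm pa}:=\gamma)$, and set
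$$X^{\rm F}:=f(x_{\rm pa},U)\sim\mu,\qquad X^{\rm CF}:=f(\gamma,U)\sim\nu .$$
We assume $\mu,\nu\in\mathcal P$. These two conditional laws are all that the model can learn about the query. The joint law of $(X^{\rm F},X^{\rm CF})$ may be any coupling of them.

**Diffusion Models.** Let $X\sim\mu$, and let $p_\sigma$ be the density of $X+\sigma G$. Write $\alpha_t$ for the signal level of a denoising diffusion implicit model (DDIM) and $x^t$ for its state. In the variables $\sigma=\sqrt{(1-\alpha_t)/\alpha_t}$ and $\xi=x^t/\sqrt{\alpha_t}$, the forward and reverse recursions with the optimal network are Euler steps (Song et al., 2021) for
$$\frac{d\xi}{d\sigma}=\varepsilon_\mu(\xi,\sigma):=\mathbb E[G\mid X+\sigma G=\xi]=-\sigma\nabla\log p_\sigma(\xi).\tag{1}$$
The ideal encoder solves (1) on all of $(0,\infty)$. The following lemma makes this precise.

**Lemma 1.** *Let $m\ge1$ and $\mu\in\mathcal P$.*

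*(a) For $x\in\Omega_\mu$, exactly one solution of (1) satisfies $\liminf_{\sigma\to0}|\xi(\sigma)-x|/\sigma<\infty$. It is the limit, as $\sigma_0\to0$, of the solutions with $\xi(\sigma_0)=x$. The limit $\mathsf{Enc}_\mu(x):=\lim_{\sigma\to\infty}\xi(\sigma)/\sigma$ exists.*

*(b) The map $\mathsf{Enc}_\mu$ is Borel and injective, and sends $\mu$ to $\mathcal N(0,I)$.*

*(c) If $h(x)=aOx+b$ with $a>0$ and $O$ orthogonal, then $\mathsf{Enc}_{h\mu}\circ h=O\,\mathsf{Enc}_\mu$.*

## 3 DCMs in a System of Coordinates

Suppose that an analyst records $BX$ in place of $X$, for an invertible matrix $B$. The analyst trains a DCM, answers the query, and converts the answer back. The resulting encoder and counterfactual estimate are
$$\mathsf{Enc}^B_\mu(x):=\mathsf{Enc}_{B\mu}(Bx),\qquad \hat x_B:=(\mathsf{Enc}^B_\nu)^{-1}\circ\mathsf{Enc}^B_\mu .$$
We call DCM *exact for $B$* if $\hat x_B(X^{\rm F})=X^{\rm CF}$ almost surely.

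By Lemma 1, for every $B$ the reconstruction is perfect, the latent is standard Gaussian whatever the parents, and $\hat x_B(X^{\rm F})$ has law $\nu$. None of these diagnostics can distinguish one $B$ from another.

We need two facts about the dependence on $B$. Proofs for this section and for Lemma 1 are in Appendix A.

**Lemma 2.** *For every $\mu\in\mathcal P$ and $x\in\Omega_\mu$, the map $B\mapsto\mathsf{Enc}^B_\mu(x)$ is real analytic on the invertible matrices.*

The second fact describes extreme scalings. The Rosenblatt transform of $\mu$ has coordinates
$$\mathsf{Ros}_\mu(x)_k:=\Phi^{-1}\big(\mathbb P(X_k\le x_k\mid X_{<k}=x_{<k})\big).$$
It sends $\mu$ to $\mathcal N(0,I)$, and for each $k$ its first $k$ coordinates determine $X_{\le k}$ almost surely (Rosenblatt, 1952).

**Theorem 1.** *Let $\mu,\nu\in\mathcal P$. Let $B_n=\mathrm{diag}(\beta_{n,1},\dots,\beta_{n,m})$ have positive entries with $\beta_{n,k}/\beta_{n,k+1}\to\infty$ for all $k<m$. Then $\mathsf{Enc}^{B_n}_\mu\to\mathsf{Ros}_\mu$ in $L^2(\mu)$. Moreover, $\hat x_{B_n}$ converges in $\mu$-probability to the Knothe–Rosenblatt map $\mathsf{Ros}_\nu^{-1}\circ\mathsf{Ros}_\mu$.*

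By Lemma 1(c), the same holds for any ordering of the coordinates. A choice of units thus acts as an unstated causal assumption: in the limit, coordinates recorded with larger numbers are treated as causes of those recorded with smaller numbers.

**One Model Versus One Model per Node.** Consider scalar nodes in topological order, with joint law in $\mathcal P$. By the Markov property and the case $m=1$ of Theorem 1, the $k$th coordinate of the Rosenblatt transform is the ideal DCM latent of node $k$. Hence a single unconditional diffusion model, trained on rescaled data, recovers all the per-node latents in the limit.

## 4 Characterizing Counterfactual Error

From now on $m\ge2$. We call $\mu$ and $\nu$ *homothetic* if $\nu$ is the law of $aX^{\rm F}+b$ for a scalar $a>0$ and a vector $b$. Proofs for this section are in Appendix B.

**Theorem 2.** *Let $(X^{\rm F},X^{\rm CF})$ be any coupling of $\mu,\nu\in\mathcal P$.*

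1. *If $\mu$ and $\nu$ are homothetic, with parameters $a$ and $b$, then $\hat x_B(x)=ax+b$ for every invertible $B$ and every $x\in\Omega_\mu$.*
2. *Otherwise, for almost every $B$,*
$$\mathbb P\big(\hat x_B(X^{\rm F})=X^{\rm CF}\big)=0 .$$

**Discussion of the Assumptions.**

**(1)** The function $f$ need not be invertible, monotone or continuous, and $U$ may have any dimension. Which case holds is a property of the two conditional laws alone.

**(2)** The condition $m\ge2$ is necessary. For $m=1$, DCM matches quantiles, so it is exact for every strictly increasing mechanism.

**(3)** The theorem makes no claim about a single prescribed $B$ in the second case. Standardizing or whitening the pooled data is one particular choice. That choice depends on the law of the parents, whereas the true counterfactual does not.

We draw two consequences.

**1. Exact Estimation.** The two cases together determine when exactness is more than a coincidence.

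**Corollary 1.** *The following are equivalent: (a) DCM is exact for a set of matrices $B$ of positive measure; (b) DCM is exact for every invertible $B$; (c) $X^{\rm CF}=aX^{\rm F}+b$ almost surely, for a scalar $a>0$ and a vector $b$.*

Requiring (c) for all pairs of parent values gives exactly the mechanisms
$$f(x_{\rm pa},U)=b(x_{\rm pa})+a(x_{\rm pa})\,N(U),$$
with one scale $a(x_{\rm pa})>0$ shared by all coordinates.

**2. Disagreement Between Analysts.** Applying Theorem 2 to the coupling $(X^{\rm F},\hat x_{B_0}(X^{\rm F}))$ gives a statement that does not involve the ground truth.

**Corollary 2.** *If $\mu$ and $\nu$ are not homothetic, then for every invertible $B_0$ and almost every $B$, the estimates $\hat x_B$ and $\hat x_{B_0}$ differ $\mu$-almost everywhere.*

**Comparison with Existing Guarantees.** The fourth assumption in Theorem 2 of Chao et al. (2023) makes the latent an affine function of a uniform noise vector, so it does not cover a Gaussian latent. Corollary 1 limits every possible replacement. Outside the location-scale class above, any sufficient condition for exactness of the ideal DCM fails in almost all coordinates.

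Wu et al. (2025) argue for exactness from an independent latent and exact inversion, together with an assumed bias of training toward conformal maps. The ideal DCM has the first two properties and zero score error. These three properties therefore do not suffice.

### 4.1 Restriction to Changes of Units

The coordinates of a node often have individual meanings, so that only their units are arbitrary. Diagonal matrices form a null set and need a separate statement. Let $T_i$ be the nondecreasing quantile map from the law of $X_i^{\rm F}$ to the law of $X_i^{\rm CF}$.

**Theorem 3.** *Let $B$ range over the positive diagonal matrices.*

1. *For almost every $B$, almost surely on the event $\hat x_B(X^{\rm F})=X^{\rm CF}$, we have $X_i^{\rm CF}=T_i(X_i^{\rm F})$ for all $i$.*
2. *DCM is exact either for all $B$ or only for a null set of $B$.*
3. *Suppose $X^{\rm CF}=AX^{\rm F}+b$ for a matrix $A$. Then DCM is exact for all $B$ if and only if $A$ is positive diagonal and the subvectors of $X^{\rm F}$ indexed by the level sets of $i\mapsto A_{ii}$ are mutually independent.*

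For example, an intervention that doubles one of two dependent coordinates and leaves the other unchanged defeats DCM in almost all units. This holds for every factual law in $\mathcal P$.

### 4.2 Size of the Error

Suppose that $\mu$ and $\nu$ have finite second moments, and let $\mathrm{MSE}(B):=\mathbb E|\hat x_B(X^{\rm F})-X^{\rm CF}|^2$. The error is always measured in the original coordinates.

**Theorem 4.** *If $X^{\rm F}$ has independent coordinates, then*
$$\sup_{B\text{ positive diagonal}}\mathrm{MSE}(B)\ \ge\ \frac12\sum_{i=1}^m\mathbb E\,\mathrm{Var}(X_i^{\rm CF}\mid X_i^{\rm F}).$$
*If $X^{\rm F}\sim\mathcal N(0,I)$, then*
$$\sup_{B\text{ invertible}}\mathrm{MSE}(B)\ \ge\ \frac{m-1}{2(m+2)}\ \min_{a\in\mathbb R,\ b\in\mathbb R^m}\mathbb E|X^{\rm CF}-aX^{\rm F}-b|^2 .$$

The last constant is at least $1/8$ and tends to $1/2$. The coupling is arbitrary, so the bounds cover nonlinear and nonadditive mechanisms.

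## 5 A Worked Example

For $\mu=\mathcal N(0,\Sigma)$, Eq. (1) is solved by $\xi=(\Sigma+\sigma^2I)^{1/2}\Sigma^{-1/2}x$, so $\mathsf{Enc}_\mu(x)=\Sigma^{-1/2}x$. Take $X^{\rm F}=U\sim\mathcal N(0,I_2)$ and $X^{\rm CF}=AU$, with
$$A=\frac1{\sqrt5}\begin{pmatrix}2&1\\1&2\end{pmatrix},\qquad B=\mathrm{diag}(\beta,1).$$
Then
$$\hat x_B(x)=B^{-1}(BA^2B)^{1/2}x=\frac1{\sqrt{\beta^2+1.2\beta+1}}\begin{pmatrix}\beta+0.6&0.8\\0.8\beta&1+0.6\beta\end{pmatrix}x,$$
and $\mathrm{MSE}(B)=4-8(1+\beta)/\sqrt{5\beta^2+6\beta+5}$.

| $\beta$ or $1/\beta$ | 1 | 3 | 10 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| MSE | 0 | 0.119 | 0.298 | 0.408 | 0.422 |

DCM is exact at $\beta=1$. A fitted additive noise model predicts no effect and has error $4-8/\sqrt5\approx0.422$. Converting one coordinate from meters to centimeters thus removes nearly all of DCM's advantage.

The sign of an individual effect can also change. At $x=(3,1)$, the first coordinate truly rises to $3.13$. With $\beta=1/3$, DCM reports that it falls to $2.93$.

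## 6 Concluding Remarks

For a vector-valued node, the coordinates given to a diffusion model are part of the causal assumptions. They can be ignored only when the conditional laws are homothetic. They can also be used deliberately: by Theorem 1, separating the scales recovers triangular monotone mechanisms whose order is known.

Our results concern the ideal model and do not bound training or discretization error. The characterization is complete for linear coordinates. For changes of units alone, Theorem 3 leaves one case open, namely nonlinear coordinatewise mechanisms acting on dependent coordinates.

## Appendix A: Missing Details from Sections 2 and 3

### Proof of Lemmas 1 and 2

**Global solutions.** The field $\varepsilon_\mu$ is smooth for $\sigma>0$. By Jensen's inequality,
$$e^{|\varepsilon_\mu(\xi,\sigma)|^2/2}\le\mathbb E\big[e^{|G|^2/2}\mid X+\sigma G=\xi\big]=\frac{(2\pi\sigma^2)^{-m/2}}{p_\sigma(\xi)}.$$
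If $\mathbb P(|X|\le r)\ge1/2$, the right side is at most $2e^{(|\xi|+r)^2/(2\sigma^2)}$. The field thus grows at most linearly, and all solutions of (1) extend to $(0,\infty)$.

**Change of variables.** Fix $x\in\Omega_\mu$, with Lebesgue value $p(x)>0$, and consider (1) for the law $B\mu$. Put
$$\tau=\log\sigma,\qquad y=(\xi-Bx)/\sigma,\qquad W=e^{-\tau}B(X-x).$$
The equation becomes $dy/d\tau=-\mathbb E[W\mid W+G=y]=-M_\tau(y,B)$, where
$$M_\tau=\frac{\nabla_yL_\tau}{L_\tau},\qquad L_\tau(y,B)=\mathbb E\,e^{y\cdot W-W\cdot W/2}.$$

Fix a real invertible $B_0$, and extend the dot product bilinearly to $\mathbb C^m$. Choose a complex ball $\mathcal B$ around $B_0$ on which $\mathrm{Re}(Bw\cdot Bw)\ge c|w|^2$ for all real $w$, with $c>0$. For complex $y$ with $|y|\le R$ and $B\in\mathcal B$, the function $w\mapsto e^{y\cdot Bw-Bw\cdot Bw/2}$ and its gradient are bounded by $C_Re^{-c|w|^2/4}$. In particular, $L_\tau$ is holomorphic on $\mathbb C^m\times\mathcal B$.

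Since $x$ is a Lebesgue point of the integrable function $p$,
$$\int e^{-c|w|^2/4}\,|p(x+e^\tau w)-p(x)|\,dw\to0\qquad(\tau\to-\infty).$$
Therefore $e^{-m\tau}L_\tau\to\pm p(x)(2\pi)^{m/2}e^{y\cdot y/2}/\det B$, uniformly on $\{|y|\le R\}\times\mathcal B$. Here the Gaussian integral is computed for real arguments and continued analytically. As $\tau\to+\infty$, the gradient bound gives $|L_\tau-1|\le C_Re^{-\tau}\mathbb E|X-x|$. Both statements hold for every $R$. Cauchy's estimates then give, uniformly on $\{|y|\le R\}\times\mathcal B$,
$$M_\tau\to y,\quad D_yM_\tau\to I\qquad(\tau\to-\infty),\tag{2}$$
$$|M_\tau|+\|D_yM_\tau\|=O(e^{-\tau})\qquad(\tau\to+\infty).\tag{3}$$

**Small noise.** Given $R>0$, use (2) to choose $\tau_0$ such that $|M_\tau-y|\le R/2$ and $\|D_yM_\tau-I\|\le1/2$ for $\tau\le\tau_0$ and $|y|\le R$. Up to time $\tau_0$, the complex ball $|y|\le R$ is forward invariant, and two solutions in it satisfy $\frac d{d\tau}|y-\tilde y|\le-\frac12|y-\tilde y|$.

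The solutions started from $y=0$ at time $s$ therefore converge as $s\to-\infty$, uniformly in $B\in\mathcal B$. Their limit $y(\tau,B)$ is a solution, is bounded for $\tau\le\tau_0$, and is holomorphic in $B$. Any solution with $\liminf_{\tau\to-\infty}|y|<R$ stays in the ball on $(-\infty,\tau_0]$, so by contraction it equals this limit. Since $R$ is arbitrary, we obtain the existence and uniqueness in Lemma 1(a).

**Large noise.** For real arguments, $D_yM_\tau$ is a covariance matrix. Hence $y\cdot M_\tau(y,B_0)\ge y\cdot M_\tau(0,B_0)$, and $|y(\tau,B_0)|$ grows at rate at most $|M_\tau(0,B_0)|$. By (3) it is bounded, say by $R'$.

Choose $\tau_1>\tau_0$ so that the bound (3) on $|y|\le R'+2$ holds from $\tau_1$ on and has integral less than $1$. On $[\tau_0,\tau_1]$, $L_\tau$ is positive along the real solution. After shrinking $\mathcal B$, holomorphic dependence of solutions on parameters shows that $y(\tau_1,B)$ is holomorphic with norm at most $R'+1$. The solution then stays in $|y|\le R'+2$ and converges uniformly in $B$. Its limit is holomorphic and equals $\mathsf{Enc}^B_\mu(x)$ for real $B$. This proves Lemma 1(a) and Lemma 2.

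**Lemma 1(b).** The encoder is an iterated pointwise limit of continuous maps, so it is Borel. Suppose $\mathsf{Enc}_\mu(x)=\mathsf{Enc}_\mu(x')$. Write both solutions in the variable $y=(\xi-x)/\sigma$. They have the same limit at $+\infty$, and the Lipschitz bound in (3) is integrable. Grönwall's inequality, applied backward in time, shows that they coincide. Letting $\sigma\to0$ gives $x=x'$.

Next, $\partial_\sigma p_\sigma=-\mathrm{div}(p_\sigma\varepsilon_\mu)$ and the field is smooth and complete. So the random solution with $\xi(1)\sim p_1$ has $\xi(\sigma)\sim p_\sigma$ for all $\sigma$. By (1), $\|\xi_i'(\sigma)\|_{L^2}\le1$. Also, $(\xi_i/\sigma)'$ is $-\sigma^{-2}$ times the posterior mean of the $i$th data coordinate. Hence $X:=\xi(0+)$ and $Z:=\lim_{\sigma\to\infty}\xi/\sigma$ exist almost surely, have laws $\mu$ and $\mathcal N(0,I)$, and satisfy
$$\|\xi_i(\sigma)-X_i\|_{L^2}\le\sigma,\qquad\mathbb E|\xi_i(\sigma)/\sigma-Z_i|\le\mathbb E|X_i|/\sigma.\tag{4}$$
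By Fatou's lemma, $\liminf_{\sigma\to0}|\xi(\sigma)-X|/\sigma<\infty$ almost surely. Thus $\xi$ is the solution in part (a), and $Z=\mathsf{Enc}_\mu(X)$.

**Lemma 1(c).** If $\xi$ solves (1) for $\mu$, then $\sigma\mapsto aO\xi(\sigma/a)+b$ solves it for $h\mu$. Apply part (a). ∎

### Proof of Theorem 1

We first record a consequence of Lusin's theorem.

**Lemma 3.** *Suppose $Y_n-Y_n'\to0$ in probability, and the laws of both random vectors converge in total variation to $\rho$. If $g$ is a Borel map into a separable metric space, then $d(g(Y_n),g(Y_n'))\to0$ in probability.*

*Proof.* For each $\delta>0$, the map $g$ is uniformly continuous on a compact set of $\rho$-measure greater than $1-\delta$. For large $n$, both vectors lie in that set with probability at least $1-2\delta$. ∎

Fix $k$. By Lemma 1(c) we may normalize $\beta_{n,k}=1$. Then $\beta_{n,i}\to\infty$ for $i<k$, and $\beta_{n,i}\to0$ for $i>k$. Let $X\sim\mu$, let $\xi$ be the solution for $B_n\mu$ issued from $BX$ with $B=B_n$, and let $Z=\mathsf{Enc}^{B_n}_\mu(X)$. Put $\eta=(\xi_i/\beta_{n,i})_{i<k}$ and $\zeta=\xi_k$. At time $\sigma$, the vector $(\eta,\zeta,\xi_{>k})$ has the law of
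$$\big((X_i+\sigma G_i/\beta_{n,i})_{i<k},\ \ X_k+\sigma G_k,\ \ (\beta_{n,i}X_i+\sigma G_i)_{i>k}\big).\tag{5}$$
Writing $P_n$ for its density, we have $\zeta'=-\sigma\,\partial_k\log P_n(\eta,\zeta,\xi_{>k})$.

**A nearly conserved rank.** Using a regular conditional law, define
$$F_\sigma(t\mid u)=\mathbb P(X_k+\sigma G_k\le t\mid X_{<k}=u),\qquad q_\sigma=\partial_tF_\sigma,\qquad v_\sigma=-\sigma\,\partial_t\log q_\sigma .$$
The heat equation gives $\partial_\sigma F_\sigma=-q_\sigma v_\sigma$, so
$$D_n(\sigma):=\frac d{d\sigma}F_\sigma(\zeta(\sigma)\mid X_{<k})=q_\sigma(\zeta\mid X_{<k})\,\big(\zeta'-v_\sigma(\zeta\mid X_{<k})\big).$$
Both $q_\sigma$ and $|q_\sigma v_\sigma|$ are at most $1/\sigma$. Hence $\|D_n(\sigma)\|_{L^2}\le2/\sigma$. We claim that $D_n(\sigma)\to0$ in probability for each fixed $\sigma>0$.

Consider the vector (5) with the term $\sigma G_k$ deleted. Its law converges in total variation to that of $(X_{\le k},\sigma G_{>k})$. Indeed, deleting the shifts $\beta_{n,i}X_i$ costs at most $\sum_{i>k}\beta_{n,i}\mathbb E|X_i|/\sigma$. The remaining small noises can be deleted because translation is continuous in $L^1$.

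Convolving in coordinate $k$ with the Gaussian kernel and with its derivative gives $P_n\to P$ and $\partial_kP_n\to\partial_kP$ in $L^1$. Here $P$ is the density of $(X_{<k},X_k+\sigma G_k,\sigma G_{>k})$, and $-\sigma\partial_kP/P=v_\sigma$ where $P>0$. Thus $-\sigma\partial_kP_n/P_n-v_\sigma\to0$ in probability under $P$, and therefore also under $P_n$. This says that $\zeta'-v_\sigma(\zeta\mid\eta)\to0$ in probability.

By (4), $\eta\to X_{<k}$ in probability, and we have just seen that its law converges in total variation. Apply Lemma 3 to $u\mapsto v_\sigma(\cdot\mid u)\in C([-K,K])$ for each $K$. Since the law of $\zeta(\sigma)$ does not depend on $n$, we get $v_\sigma(\zeta\mid\eta)-v_\sigma(\zeta\mid X_{<k})\to0$ in probability. This proves the claim.

The $L^2$ bound and dominated convergence now give, for each $\ell>1$,
$$\mathbb E\big|F_\ell(\zeta(\ell)\mid X_{<k})-F_{1/\ell}(\zeta(1/\ell)\mid X_{<k})\big|\to0.\tag{6}$$

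**The endpoints.** By (4) and the Lipschitz continuity of $\Phi$,
$$\mathbb E|F_\ell(\zeta(\ell)\mid X_{<k})-\Phi(Z_k)|\le2\,\mathbb E|X_k|/\ell .$$
By (4) and Chebyshev's inequality,
$$\mathbb E|F_\sigma(\zeta(\sigma)\mid X_{<k})-F_0(X_k\mid X_{<k})|\le\sigma+\mathbb E\sup_{|t-t'|\le\sqrt\sigma}|F_\sigma(t\mid X_{<k})-F_0(t'\mid X_{<k})|.$$
The right side does not depend on $n$. It tends to $0$ with $\sigma$, because $F_0(\cdot\mid X_{<k})$ is almost surely uniformly continuous. Combining these bounds with (6) gives $\Phi(Z_k)\to F_0(X_k\mid X_{<k})$ in $L^1$. Hence $Z_k\to\mathsf{Ros}_\mu(X)_k$ in probability, and in $L^2$ because all these variables are standard normal.

**The counterfactual.** Let $Y_n=\hat x_{B_n}(X)$, which has law $\nu$. Applying the first assertion to both laws gives $\mathsf{Ros}_\nu(Y_n)-\mathsf{Ros}_\mu(X)\to0$ in probability. Both terms are standard Gaussian. Lemma 3 with $g=\mathsf{Ros}_\nu^{-1}$ finishes the proof. ∎

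## Appendix B: Missing Details from Section 4

We use the Luzin–Privalov theorem (see Koosis, 1998, Chapter III): a holomorphic function on the upper half-plane with nontangential limit zero on a set of positive length vanishes identically.

**Lemma 4.** *Let $g\in L^1(\mathbb R^2)$ be real, and let $S\subset\mathbb R^2$ have positive area. Suppose $\int_0^\infty g(x+re)\,dr=0$ for almost every pair of a point $x\in S$ and a unit vector $e$. Then $g=0$ almost everywhere.*

*Proof.* For almost every $x$ we have $\int|g(y)|\,|y-x|^{-1}dy<\infty$, since the kernel lies in $L^1+L^\infty$. In polar coordinates, the hypothesis shows that for almost every such $x\in S$,
$$\int g(y)\,\kappa(y-x)\,dy=0\tag{7}$$
for all continuous $\kappa$ on $\mathbb R^2\setminus\{0\}$ that are positively homogeneous of degree $-1$.

Take any orthonormal coordinates $(s,t)$. By Fubini's theorem, some line $t=t_0$ contains a set of these points of positive length. For $\delta>0$ define
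$$C_\delta(w)=\iint\frac{g(s,t)}{s-w-i\delta|t-t_0|}\,ds\,dt,\qquad\mathrm{Im}\,w>0 .$$
The modulus of the denominator is at least each of $\mathrm{Im}\,w$, $\delta|t-t_0|$ and $|s-\mathrm{Re}\,w|$. In particular, $C_\delta$ is holomorphic.

Let $(s_0,t_0)$ be one of the chosen points. In a cone $|w-s_0|\le K\,\mathrm{Im}\,w$, these three bounds show that the modulus is at least $c_{K,\delta}|(s,t)-(s_0,t_0)|$. Dominated convergence and (7) show that $C_\delta$ has nontangential limit zero at $s_0$. Hence $C_\delta\equiv0$.

Let $\delta\to0$ and take imaginary parts. The Poisson integral of the marginal $s\mapsto\int g(s,t)\,dt$ vanishes, so this marginal is zero. The coordinates were arbitrary, so the Fourier transform of $g$ vanishes on every line through the origin. ∎

### Proof of Theorem 2

The first case is Lemma 1(c). For the second, define
$$\Gamma=\{(x,x')\in\Omega_\mu\times\Omega_\nu:\ \mathsf{Enc}^B_\mu(x)=\mathsf{Enc}^B_\nu(x')\text{ for all invertible }B\}.$$
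By continuity it suffices to test countably many $B$, so $\Gamma$ is Borel. Let $\mathcal E$ be the event $(X^{\rm F},X^{\rm CF})\in\Gamma$.

**Step 1: reduction to $\mathcal E$.** Let $(x,x')\in(\Omega_\mu\times\Omega_\nu)\setminus\Gamma$. The map $B\mapsto\mathsf{Enc}^B_\mu(x)-\mathsf{Enc}^B_\nu(x')$ is analytic by Lemma 2. Replacing $B$ by $OB$, with $O$ orthogonal, multiplies it by $O$. It therefore vanishes identically on neither component of the invertible matrices, and its zero set is null. By Fubini's theorem, for almost every $B$,
$$\mathbb P\big(\{\hat x_B(X^{\rm F})=X^{\rm CF}\}\setminus\mathcal E\big)=0.\tag{8}$$
It remains to assume $\mathbb P(\mathcal E)>0$ and prove that the laws are homothetic.

Fix an orthogonal $O$ and take $B=B_nO$, with $B_n$ as in Theorem 1. Passing to the limit gives
$$\mathsf{Ros}_{O\mu}(OX^{\rm F})=\mathsf{Ros}_{O\nu}(OX^{\rm CF})\quad\text{almost surely on }\mathcal E.\tag{9}$$

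**Step 2: the counterfactual is a homothety on $\mathcal E$.** For each unit vector $\theta$, the first coordinate of (9) gives $\theta\cdot X^{\rm CF}=T_\theta(\theta\cdot X^{\rm F})$ almost surely on $\mathcal E$. Here $T_\theta$ is the nondecreasing quantile map between the two projections. Remove a set of probability zero from $\Gamma$ so that this identity holds on the remainder $\Gamma'$ for a countable dense set of $\theta$.

Take distinct pairs $(x_1,x_1')$ and $(x_2,x_2')$ in $\Gamma'$. By monotonicity and density,
$$\big(\theta\cdot(x_1-x_2)\big)\big(\theta\cdot(x_1'-x_2')\big)\ge0\quad\text{for all }\theta .$$
Both differences are nonzero because the encoders are injective. Hence $x_1'-x_2'=a_{12}(x_1-x_2)$ with $a_{12}>0$.

For three pairs with noncollinear first points, the identity
$$a_{12}(x_1-x_2)+a_{23}(x_2-x_3)+a_{31}(x_3-x_1)=0$$
forces the three ratios to agree. Such a triple exists, since $\mathbb P(\mathcal E)>0$ and $\mu$ gives no mass to lines. It determines a map $h(x)=ax+b$ with $a>0$. Every other point is noncollinear with some two points of the triple, so $x'=h(x)$ on all of $\Gamma'$.

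Replace $X^{\rm CF}$ by $h^{-1}(X^{\rm CF})$. By Lemma 1(c), this leaves $\mathcal E$ unchanged. We now have $X^{\rm CF}=X^{\rm F}$ almost surely on $\mathcal E$, and must prove $\mu=\nu$.

**Step 3: from $\mathcal E$ to the whole population.** Fix a two-dimensional subspace $V$, with orthogonal projection $\Pi$. Let $p$ and $q$ be the densities of $\Pi\mu$ and $\Pi\nu$ on $V$. The nonzero measure $\mathbb P(\mathcal E,\ \Pi X^{\rm F}\in\cdot\,)$ also has a density. Let $S$ be the set where that density is positive, so that $S$ has positive area.

Take an orthonormal basis $(\theta,e)$ of $V$ as the first two rows of $O$. Let $p_\theta$ and $q_\theta$ be the marginal densities in direction $\theta$. The first two coordinates of (9) say that for almost every $x\in S$, with $s=\theta\cdot x$,
$$\int_{-\infty}^s(p_\theta-q_\theta)=0,\qquad\frac{\int_0^\infty p(x+re)\,dr}{p_\theta(s)}=\frac{\int_0^\infty q(x+re)\,dr}{q_\theta(s)}.$$
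The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. The first identity thus gives $p_\theta(s)=q_\theta(s)>0$ for almost every $x\in S$. The second then gives $\int_0^\infty(p-q)(x+re)\,dr=0$.

This holds for each unit vector $e\in V$, so Lemma 4 yields $p=q$. Since $V$ was arbitrary, $\mu$ and $\nu$ have the same characteristic function. ∎

### Proof of Theorem 3

Define $\Gamma$ and $\mathcal E$ using positive diagonal matrices only. These form a connected set, so (8) holds for almost every such matrix by the same argument. Theorem 1, with coordinate $i$ placed first, gives $X_i^{\rm CF}=T_i(X_i^{\rm F})$ almost surely on $\mathcal E$. This proves part 1. If DCM is exact on a set of positive measure, then (8) gives $\mathbb P(\mathcal E)=1$, which proves part 2.

For part 3, write $X=X^{\rm F}$ and suppose that DCM is exact for all positive diagonal $B$. By part 1, $(AX+b)_i=T_i(X_i)$ almost surely. If $A_{ij}\ne0$ for some $j\ne i$, then $X$ lies on the graph of a Borel function, which contradicts the existence of a density. So $A$ is diagonal. Its entries are positive, because $T_i$ is nondecreasing and $\nu$ has a density.

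Exactness now reads $\mathsf{Enc}_\mu^{BA}=\mathsf{Enc}^B_\mu$, $\mu$-almost everywhere, for each positive diagonal $B$. Iterating, with $C_n=\mathrm{diag}(n^{-1},\dots,n^{-m})$,
$$\mathsf{Enc}_\mu^{C_nA^n}(X)=\mathsf{Enc}_\mu^{C_nA^{-n}}(X)\quad\text{almost surely}.$$
Theorem 1 applies to both sides, since $C_n$ breaks the ties among the $A_{ii}$. The common limit $Z\sim\mathcal N(0,I)$ is the Rosenblatt transform of $X$ for two orderings. In the first, $A_{ii}$ is nonincreasing, and in the second it is nondecreasing.

For any $\lambda$, the set $J=\{i:A_{ii}>\lambda\}$ is an initial segment of the first ordering, and $J^c$ is an initial segment of the second. So $X_J$ is a function of $Z_J$, and $X_{J^c}$ is a function of $Z_{J^c}$. They are therefore independent. Varying $\lambda$ gives mutual independence of the blocks.

Conversely, suppose that $A$ is positive diagonal and the blocks are independent. For diagonal $B$, Eq. (1) decouples across the blocks under both laws. On each block the intervention is a homothety, so Lemma 1(c) gives exactness. ∎

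### Proof of Theorem 4

Write $X=X^{\rm F}$ and $Y=X^{\rm CF}$.

**First bound.** All the estimates $\hat x_B(X)$ have law $\nu$, so their convergence in Theorem 1 holds in $L^2$. The supremum is therefore at least the average error of the Knothe–Rosenblatt maps for the natural and the reversed ordering. The $i$th coordinates of these maps are functions of $X_{\le i}$ and of $X_{\ge i}$, respectively.

Let $r=Y_i-\mathbb E[Y_i\mid X_i]$, and set $r_-=\mathbb E[r\mid X_{\le i}]$ and $r_+=\mathbb E[r\mid X_{\ge i}]$. Given $X_i$, the variables $r_-$ and $r_+$ are independent and centered, so they are orthogonal. Expanding $\|r-r_--r_+\|^2\ge0$ gives $\|r_-\|^2+\|r_+\|^2\le\|r\|^2$. The two errors in coordinate $i$ thus sum to at least
$$\|r-r_-\|^2+\|r-r_+\|^2=2\|r\|^2-\|r_-\|^2-\|r_+\|^2\ge\|r\|^2 .$$
Summing over $i$ proves the first bound.

**Second bound.** Apply the first bound to $(OX,OY)$ and average over orthogonal $O$. With $\theta$ uniform on the sphere,
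$$\sup_B\mathrm{MSE}(B)\ge\frac m2\,\mathbb E_\theta\,\mathbb E\,\mathrm{Var}(\theta\cdot Y\mid\theta\cdot X).$$
The right side is unchanged when $aX+b$ is subtracted from $Y$. In estimating it, we may thus assume $\mathbb EY=0$ and $\mathbb E[Y\cdot X]=0$, so that the minimum in the theorem equals $\mathbb E|Y|^2$. It suffices to prove
$$\mathbb E_\theta\big\|\mathbb E[\theta\cdot Y\mid\theta\cdot X]\big\|_{L^2}^2\le\frac3{m(m+2)}\,\mathbb E|Y|^2.\tag{10}$$

Let $H_j$ be the orthonormal Hermite polynomials, and put $\psi_{k,\theta}=\theta\,H_{k-1}(\theta\cdot X)$ for $k\ge1$. Then
$$\mathbb E[\psi_{k,\theta}\cdot\psi_{l,\theta'}]=\delta_{kl}(\theta\cdot\theta')^k .$$
So different $k$ span orthogonal subspaces, and $\psi_{k,\theta}\mapsto\theta^{\otimes k}$ extends to an isometry from the $k$th subspace onto the symmetric $k$-tensors. Let $\Theta_k$ be the image of the projection of $Y$ on that subspace. Then $\sum_k\|\Theta_k\|^2\le\mathbb E|Y|^2$, and the left side of (10) equals $\sum_kI_k$, where $I_k=\mathbb E_\theta\langle\Theta_k,\theta^{\otimes k}\rangle^2$.

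We show that $I_k\le3\|\Theta_k\|^2/(m(m+2))$ for every $k$.

- For $k=1$, we have $\Theta_1=\mathbb EY=0$.
- For $k=2$, we have $\mathrm{tr}\,\Theta_2=\mathbb E[Y\cdot X]=0$. The fourth moments of $\theta$ give $I_2=2\|\Theta_2\|^2/(m(m+2))$.
- For $k=3$, let $v_i=\sum_j(\Theta_3)_{ijj}$. The sixth moments give
$$I_3=\frac{6\|\Theta_3\|^2+9|v|^2}{m(m+2)(m+4)}.$$
The symmetrization of $v\otimes I$ has squared norm $\frac{m+2}3|v|^2$, and its inner product with $\Theta_3$ is $|v|^2$. By Cauchy–Schwarz, $|v|^2\le\frac{m+2}3\|\Theta_3\|^2$, which gives the bound.
- For $k\ge4$, the best constant is the norm of the integral operator on the sphere with kernel $(\theta\cdot\theta')^k$. By Schur's test it is at most $\mathbb E|\theta_1|^k\le\mathbb E\theta_1^4=3/(m(m+2))$.

Summing over $k$ proves (10). The resulting constant is $\frac12\big(1-\frac3{m+2}\big)=\frac{m-1}{2(m+2)}$. ∎
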